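# On the Hardness of Langevin Dynamics for Mixture Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics (LD) samples from a distribution by taking noisy steps along its score function. Cheng, Fu and Farnia showed that a single wide component of a mixture can hide the narrow components from LD for a number of iterations exponential in the dimension, whatever the step sizes. Their proof separates three regimes and compares the iterates with an auxiliary linear process. In this work, we prove their theorem by computing one Gaussian integral, the expectation of $\exp(-\lambda\|y\|^2)$ after a single step. The computation covers all step sizes at once and needs no auxiliary process or concentration inequality. Under the original hypotheses, it improves the failure probability over $T$ iterations in dimension $d$ from $Te^{-d/300}$ to $Te^{-d/64}$. The same lemma gives the extensions to general Gaussian mixtures, annealed LD, and sub-Gaussian components.

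## 1 Introduction

Langevin dynamics (LD) is a basic sampler in Bayesian computation and score-based generative modeling. It converges quickly on smooth, strongly log-concave targets [1], but it can misrepresent the components of a mixture [2].

Cheng, Fu and Farnia [3] established a strong form of this failure. Their targets consist of several narrow components and one wide component, which may carry as little as 1% of the mass. Their main theorem says that LD, started far from the span of the narrow components' means, remains far from that span for exponentially many iterations. The step sizes are arbitrary.

The proof of Theorem 1 in [3] uses two Gaussian tail bounds and six further lemmas. It distinguishes large steps, small steps from distant points, and small steps from moderately distant points. In the last regime, it couples the iterates to a linear recursion, solves that recursion, and bounds the accumulated coupling error. An induction over pieces of the trajectory joins the regimes. We know of no other proof of the theorem.

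In our work, we replace these steps by the identity
$$
\mathbb E\, e^{-\lambda\|v+\sqrt\delta\,\xi\|^2}=(1+2\lambda\delta)^{-n/2}\exp\Big(-\frac{\lambda\|v\|^2}{1+2\lambda\delta}\Big),\qquad \xi\sim\mathcal N(0,I_n),\quad \lambda,\delta\ge0, \tag{1}
$$
which follows by completing the square in each coordinate. Since $\log(1+z)\ge z/(1+z)$, the right side is at most
$$
\exp\Big(-\lambda\,\frac{\|v\|^2+n\delta}{1+2\lambda\delta}\Big). \tag{2}
$$
In our application $v$ is the position after the gradient step. That step reduces the squared norm by an amount at most linear in the step size $\delta$, and the noise restores $n\delta$. Comparing the two coefficients of $\delta$ therefore handles every step size, and Markov's inequality finishes the argument. Our contributions are:

- A short, self-contained proof of Theorem 1 of [3], with unchanged hypotheses and a better exponent. The whole proof consists of Lemmas 1 and 2 and Appendix A.1.
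- Proofs from the same two lemmas of the results for general Gaussian mixtures and annealed LD (Theorems 2 and 3 of [3]). Their printed statements need corrections, explained in Remark 1.
- A single proof, with explicit constants, of the vanilla and annealed sub-Gaussian results (Theorems 5 and 6 of [3]).

We do not treat the Chained-LD algorithm of [3] or its variant of the lower bound with random means.

**Notations:** We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. The density of $\mathcal N(0,\alpha I_d)$ is $\varphi_\alpha$, and $\mathrm{TV}$ is total variation distance.

## 2 Related Works

**Lower Bounds for Langevin Dynamics:** Exponential transition times for reversible diffusions are the subject of metastability theory [4]. Ge, Lee and Risteski [5] proved an exponential query lower bound for mixtures of two Gaussians with unequal variances. Bandeira, Maillard, Nickl and Wang [6] showed that the small volume of a target region can keep a Markov chain out of it for exponential time. Their bottleneck argument uses invariance of the target and a bound on typical step lengths, and neither is available here. The closest work is [3]. From it we take the statements, the projection away from the means, and the comparison of component densities in Lemma 2.

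**Lyapunov Functions and Exit Times:** Bounding an exit probability through a nonnegative function whose expectation grows slowly is a classical method of Kushner [7]. Exponential test functions were used by Hajek [8] for hitting times and by Steinhardt and Tedrake [9] for finite-time verification. The stopping argument in Lemma 1 is this standard one. For LD with convex potentials, Altschuler and Talwar [10] obtained upper tail bounds from a different Lyapunov function that also transforms exactly under Gaussian noise. Our contribution is the observation that $\exp(-\lambda\|y\|^2)$ satisfies the required one-step inequality in the setting of [3], uniformly over step sizes.

## 3 Preliminaries

### 3.1 Langevin Dynamics

For a density $P$ on $\mathbb R^d$, let $P_\sigma=P*\varphi_{\sigma^2}$, with $P_0=P$. Annealed LD [2] with deterministic noise levels $\sigma_0\ge\sigma_1\ge\cdots\ge0$ is the recursion
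$$
x_t=x_{t-1}+\frac{\delta_t}{2}\nabla\log P_{\sigma_t}(x_{t-1})+\sqrt{\delta_t}\,\epsilon_t,
$$
where $\epsilon_t\sim\mathcal N(0,I_d)$ is independent of the past. Vanilla LD is the case $\sigma_t\equiv0$. Throughout, the step sizes $\delta_t\ge0$ are arbitrary, and $\delta_t$ may depend on the history up to time $t-1$.

### 3.2 Mixture Distributions

We consider mixtures $P=\sum_{i=0}^k w_iP^{(i)}$. The wide component is $P^{(0)}=\mathcal N(0,\nu_0^2I_d)$. For $i\in[k]$, the narrow component $P^{(i)}$ has mean $\mu_i$ and variance parameter $\nu_i^2>0$, and we put $\nu_{\max}=\max_{i\in[k]}\nu_i$.

**Definition 1.** Let $S=\operatorname{span}\{\mu_1,\dots,\mu_k\}$ and let $\Pi$ be the orthogonal projection onto $S^\perp$. The distance from $x$ to $S$ is $\|x\|_S=\|\Pi x\|$.

The separation between two variances with ratio $\rho\ge1$ will be measured by
$$
g(\rho)=\tfrac12(\rho-\rho^{-1})-\log\rho .
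$$
This function is increasing, with $g'(\rho)=\frac12(1-\rho^{-1})^2$, $g(2)>0.056$ and $g(3)>0.234$.

## 4 Hardness of Langevin Dynamics

### 4.1 The Symmetric 3-Gaussian Model

We start with the main theorem of [3], where it is stated for the final iterate with $d/300$ in the exponent. The proof is in Appendix A.1.

**Theorem 1.** *Let $P=w\,\mathcal N(0,\nu^2I_d)+\frac{1-w}2\mathcal N(\mu,I_d)+\frac{1-w}2\mathcal N(-\mu,I_d)$, where $d\ge250$, $w\ge0.01$, $\nu^2\ge3$ and $\|\mu\|^2\le0.2d$. If $\|x_0\|_S^2\ge\frac{3\nu^2+1}4d$, then vanilla LD satisfies*
$$
\mathbb P\Big(\|x_t\|_S^2\ge\frac{\nu^2+1}2d\ \text{ for all }t\le T\Big)\ge1-Te^{-d/64}.
$$

The narrow components put almost no mass on this region, which gives the following form of Corollary 1 of [3].

**Corollary 1.** *In Theorem 1, the law $\widehat P_T$ of $x_T$ satisfies $\mathrm{TV}(\widehat P_T,P)\ge0.99-w-Te^{-d/64}$.*

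### 4.2 General Gaussian Mixtures

Symmetry plays no role in the argument, so Appendix A.1 proves the next result at the same time.

**Theorem 2.** *Let $P^{(i)}=\mathcal N(\mu_i,\nu_i^2I_d)$ for $i\in[k]$. Suppose $d\ge250$, $\dim S\le d/10$, $w_0\ge0.01$, $\nu_0^2\ge3\nu_{\max}^2$, and*
$$
\|\mu_i\|^2\le\frac{\nu_0^2-\nu_i^2}{2}\,g\Big(\frac{\nu_0^2}{\nu_i^2}\Big)\,d\qquad\text{for all }i\in[k]. \tag{3}
$$
*If $\|x_0\|_S^2\ge\frac{3\nu_0^2+\nu_{\max}^2}4d$, then vanilla LD satisfies*
$$
\mathbb P\Big(\|x_t\|_S^2\ge\frac{\nu_0^2+\nu_{\max}^2}2d\ \text{ for all }t\le T\Big)\ge1-Te^{-d/160}.
$$

Since $g(3)>0.2$, condition (3) holds whenever $\|\mu_i\|^2\le0.2\,\nu_{\max}^2d$.

**Remark 1.** Theorem 2 of [3] is printed with two squares missing, no bound on $k$, and no normalization of the variances. Its proof uses $k=o(d)$ and, in Lemma 10 there, exactly condition (3). We have made these requirements explicit, relaxing the first to $\dim S\le d/10$. Appendix A.3 shows that some restriction of each kind is necessary. Theorem 3 of [3] inherits both requirements through its proof, and its conclusion has $x_0$ in place of $x_T$. Theorem 1 needs no correction.

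### 4.3 Annealed Langevin Dynamics

Bounded noise levels do not remove the obstruction. The proof is in Appendix A.2.

**Theorem 3.** *Let $P$ be as in Theorem 2, and let $\nu_{\max}\ge\sigma_0\ge\cdots\ge\sigma_T\ge0$. Suppose (3) also holds with $\sigma_0^2$ added to every variance. If $\|x_0\|_S^2\ge\big(\frac{3\nu_0^2+\nu_{\max}^2}4+\sigma_0^2\big)d$, then annealed LD satisfies*
$$
\mathbb P\Big(\|x_t\|_S^2\ge\frac{\nu_0^2+\nu_{\max}^2}2d\ \text{ for all }t\le T\Big)\ge1-Te^{-d/1500}.
$$

The smoothed variance ratios are at least $2$, and $g(2)>0.05$. Hence the condition on the means holds whenever $\|\mu_i\|^2\le0.05\,\nu_{\max}^2d$.

Finally, Theorem 4 in Appendix B allows the narrow components to be sub-Gaussian with Lipschitz scores, for both vanilla and annealed LD.

## 5 Conclusion

We derived the exponential lower bounds of [3] from a one-step estimate for a Gaussian test function. The estimate uses only a one-sided bound on the radial part of the projected score. It does not require the drift to be linear, to be a gradient, or to be constant in time. A natural next question is when learned score functions satisfy this bound.

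## Appendix A: Proofs for Gaussian Mixtures

Put $n=d-\dim S$ and identify $S^\perp$ with $\mathbb R^n$. The projected iterates $y_t=\Pi x_t$ satisfy
$$
y_t=y_{t-1}+\frac{\delta_t}2u_t+\sqrt{\delta_t}\,\xi_t . \tag{4}
$$
Here $\delta_t$ and $u_t=\Pi\nabla\log P_{\sigma_t}(x_{t-1})$ are determined by the history $\mathcal F_{t-1}$, and $\xi_t=\Pi\epsilon_t\sim\mathcal N(0,I_n)$ is independent of it.

Our first lemma applies to any recursion of this form. For vanilla LD, the levels $b_t$ will all be equal.

**Lemma 1.** *Let $\lambda,\Delta>0$ and $b_0\ge b_1\ge\cdots\ge b_T>0$ be constants, with $\|y_0\|^2\ge b_0$. Suppose that for every $t\in[T]$,*
$$
-\langle y_{t-1},u_t\rangle\le\Big(\frac n{b_t}-2\lambda\Big)\|y_{t-1}\|^2\qquad\text{whenever }\|y_{t-1}\|^2\ge b_t-\Delta. \tag{5}
$$
*Then $\mathbb P\big(\|y_t\|^2<b_t-\Delta\text{ for some }t\le T\big)\le Te^{-\lambda\Delta}$.*

*Proof.* We may assume $T\ge1$. Let $V_t=e^{\lambda(b_t-\|y_t\|^2)}$, and let $\tau\ge1$ be the first time at which $\|y_t\|^2<b_t-\Delta$. Fix $t\in[T]$ and write
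$$
\delta=\delta_t,\qquad v=y_{t-1}+\tfrac\delta2u_t,\qquad m=\min\{\|y_{t-1}\|^2,b_t\}.
$$
On the event $\{\tau\ge t\}$ we have $\|y_{t-1}\|^2\ge b_{t-1}-\Delta\ge b_t-\Delta$, so (5) gives
$$
\|v\|^2\ge\|y_{t-1}\|^2+\delta\langle y_{t-1},u_t\rangle\ge\Big(1+2\lambda\delta-\frac{n\delta}{b_t}\Big)\|y_{t-1}\|^2 .
$$
This lower bound on $\|v\|^2$ stays true with $m$ in place of $\|y_{t-1}\|^2$, trivially so if the bracket is negative. As $m\le b_t$, we obtain
$$
\|v\|^2+n\delta\ge(1+2\lambda\delta)\,m .
$$
By (1) and (2), on $\{\tau\ge t\}$,
$$
\mathbb E[V_t\mid\mathcal F_{t-1}]\le e^{\lambda(b_t-m)}\le\max\{1,V_{t-1}\}.
$$
Since $V_0\le1$, this gives $\mathbb EV_1\le1$. Each later step increases $\mathbb EV_{t\wedge\tau}$ by at most $1$, so $\mathbb EV_{T\wedge\tau}\le T$. On $\{\tau\le T\}$ we have $V_{T\wedge\tau}>e^{\lambda\Delta}$, and Markov's inequality concludes the proof. ∎

To verify (5), we show that the wide component dominates far from $S$. This is the computation of Lemmas 4 and 10 of [3], which we include in full.

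**Lemma 2.** *For $\alpha>\beta>0$, $\mu\in S$ and $x\in\mathbb R^d$,*
$$
\log\frac{\varphi_\beta(x-\mu)}{\varphi_\alpha(x)}\le-\frac d2\,g\Big(\frac\alpha\beta\Big)+\frac{\|\mu\|^2}{2(\alpha-\beta)}-\frac{\alpha-\beta}{2\alpha\beta}\Big(\|x\|_S^2-\frac{\alpha+\beta}2d\Big).
$$

*Proof.* With $z=x-\Pi x$, the left side equals
$$
\frac d2\log\frac\alpha\beta-\frac{\alpha-\beta}{2\alpha\beta}\|x\|_S^2+\frac{\|z\|^2}{2\alpha}-\frac{\|z-\mu\|^2}{2\beta}.
$$
The triangle and Cauchy–Schwarz inequalities give $\frac{\|z\|^2}\alpha\le\frac{\|z-\mu\|^2}\beta+\frac{\|\mu\|^2}{\alpha-\beta}$. Substitute this and the definition of $g$. ∎

### A.1 Proof of Theorems 1 and 2

The hypotheses of Theorem 1 imply those of Theorem 2, so we work under the latter. Put $\rho_i=\nu_0^2/\nu_i^2\ge3$ and
$$
b=\frac{3\nu_0^2+\nu_{\max}^2}4d\le\frac56\nu_0^2d,\qquad \Delta=\frac{\nu_0^2-\nu_{\max}^2}4d\ge\frac16\nu_0^2d .
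$$
Then $\|y_0\|^2\ge b$, and $b-\Delta=\frac{\nu_0^2+\nu_{\max}^2}2d$ is the threshold in the theorems.

Because $\Pi\mu_i=0$, the projected score is $\Pi\nabla\log P(x)=-c(x)\Pi x$, where
$$
c(x)=\sum_{i=0}^k\frac{w_iP^{(i)}(x)}{\nu_i^2P(x)}\le\frac1{\nu_0^2}\Big(1+99\max_{i\in[k]}\rho_i\frac{P^{(i)}(x)}{P^{(0)}(x)}\Big). \tag{6}
$$
The inequality uses $P\ge w_0P^{(0)}$ and $(1-w_0)/w_0\le99$. If $\|x\|_S^2\ge b-\Delta$, then Lemma 2 and (3) give
$$
\rho_i\frac{P^{(i)}(x)}{P^{(0)}(x)}\le\rho_ie^{-g(\rho_i)d/4}\le3e^{-g(3)d/4}\le3e^{-14}.
$$
Here we used that $\rho e^{-g(\rho)d/4}$ decreases on $[2,\infty)$, where its logarithmic derivative is at most $\frac12-\frac d{32}<0$. Thus $c(x)\le1.005/\nu_0^2$ in this region.

Since $n/b\ge1.2\,n/(\nu_0^2d)$, condition (5) holds with $b_t\equiv b$ and
$$
\lambda=\frac{1.2\,n/d-1.005}{2\nu_0^2},\qquad\text{so that}\qquad\lambda\Delta\ge\frac{1.2\,n-1.005\,d}{12}.
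$$
In Theorem 1 we have $n\ge d-1\ge0.996d$, so $\lambda\Delta\ge d/64$. In Theorem 2 we have $n\ge0.9d$, so $\lambda\Delta\ge d/160$. Lemma 1 proves both theorems. ∎

*Proof of Corollary 1.* Let $A=\{x:\|x\|_S^2\ge2d\}$. Theorem 1 gives $\widehat P_T(A)\ge1-Te^{-d/64}$. Under either narrow component, $\|x\|_S^2$ is chi-squared with mean $n\le d$ and variance $2n$. Chebyshev's inequality therefore gives $P(A)\le w+2/d\le w+0.01$. ∎

### A.2 Proof of Theorem 3

Put $D=\nu_0^2-\nu_{\max}^2$ and $\alpha_t=\nu_0^2+\sigma_t^2$, and note that $\alpha_t\le2D$. We take
$$
b_t=\Big(\alpha_t-\frac D4\Big)d\le\frac78\alpha_td,\qquad\Delta=\frac{Dd}8,\qquad\lambda=\frac{0.023}{4D}.
$$
The levels $b_t$ are nonincreasing, $\|y_0\|^2\ge b_0$, and $b_t-\Delta\ge\frac{\nu_0^2+\nu_{\max}^2}2d$.

Fix $t$. The density $P_{\sigma_t}$ is a Gaussian mixture with variances $\alpha_t$ and $\beta_i=\nu_i^2+\sigma_t^2$, whose ratios satisfy $\rho_i=\alpha_t/\beta_i\ge2$. It satisfies (3), because lowering the noise preserves the differences of the variances and increases their ratios.

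If $\|x\|_S^2\ge b_t-\Delta$, then $\|x\|_S^2\ge\frac{\alpha_t+\beta_i}2d+\frac{\alpha_t-\beta_i}8d$. The last term of Lemma 2 then contributes at most $-\frac{(\rho_i-1)^2}{16\rho_i}d\le-\frac d{32}$, so
$$
\rho_i\frac{P^{(i)}_{\sigma_t}(x)}{P^{(0)}_{\sigma_t}(x)}\le\rho_ie^{-g(\rho_i)d/4-d/32}\le2e^{-g(2)d/4-d/32}\le2e^{-11}.
$$
Applying (6) to $P_{\sigma_t}$ gives $c(x)\le1.005/\alpha_t$. On the other hand,
$$
\frac n{b_t}-2\lambda\ge\frac{0.9\cdot\frac87-0.023}{\alpha_t}\ge\frac{1.005}{\alpha_t}.
$$
Hence (5) holds, and Lemma 1 applies with $\lambda\Delta=0.023\,d/32>d/1500$. ∎

### A.3 Examples for Remark 1

Take $d\ge600$, $w_0=\frac12$, $\nu_i=\eta$ for $i\in[k]$, $\nu_0^2=3\eta^2$ and $\|y_0\|^2=2.5\eta^2d$. Both examples below have $\|\mu_i\|=1$. Without the restrictions in Remark 1, Theorem 2 of [3] would give
$$
\mathbb P(\|y_1\|^2\ge2\eta^2d)\ge1-e^{-d/300}>0.86 .
$$

*The dimension of $S$ must be restricted.* Let $\eta=1$, take $d-1$ orthonormal means, and set $\delta_1=2/c(x_0)\le6$. Then $y_1=\sqrt{\delta_1}\,\xi_1$ is one-dimensional. By Markov's inequality, the probability is at most $3/d$.

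*The bound on the means must scale with the variances.* Let $k=1$, $x_0=\mu_1+y_0$ and $\delta_1=\eta^2$. As $\eta\to0$ we have $P^{(1)}(x_0)/P^{(0)}(x_0)\to\infty$, so $\eta^2c(x_0)\to1$ and $\mathbb E\|y_1\|^2/\eta^2\to1.625d-1$. By Markov's inequality, the probability is below $0.82$ for small $\eta$.

## Appendix B: Sub-Gaussian Mixtures

A density $p$ with mean $\mu$ is sub-Gaussian with parameter $\nu^2$ if $\int e^{\langle a,z-\mu\rangle}p(z)\,dz\le e^{\nu^2\|a\|^2/2}$ for all $a\in\mathbb R^d$. As in the proofs of [3], we place the origin at the mean of the wide component. Fix $c_\nu\in(0,1)$, $c_L>0$ and $c_\sigma\ge\sigma_0$, and abbreviate
$$
K=\frac{c_L(c_L+c_\nu)}{c_\nu(1-c_\nu)},\qquad\alpha(\sigma)=\nu_0^2+\sigma^2,\qquad\beta_i(\sigma)=\frac{\nu_i^2+\sigma^2}{1-c_\nu},\qquad\beta_{\max}=\max_{i\in[k]}\beta_i .
$$

**Assumption 1.** For every $i\in[k]$:

1. $P^{(i)}$ is sub-Gaussian with mean $\mu_i$ and parameter $\nu_i^2$.
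2. For every $t\le T$, the score of $P^{(i)}_{\sigma_t}$ vanishes at $\mu_i$ and is Lipschitz with constant $c_L/(\nu_i^2+\sigma_t^2)$.
3. At $\sigma=c_\sigma$ we have $\alpha/\beta_i>\max\{1,4K\}$ and $\|\mu_i\|^2\le\frac{\alpha-\beta_i}2\big(g(\alpha/\beta_i)-\log K\big)d$.

These are conditions (i)–(v) of Assumption 2 of [3] in our notation. For $c_\sigma=0$ they are those of Assumption 1 there.

**Theorem 4.** *Suppose Assumption 1 holds, $d\ge250$, $\dim S\le d/10$ and $w_0\ge e^{-d/2}$. If $\|x_0\|_S^2\ge\frac{3\alpha(c_\sigma)+\beta_{\max}(c_\sigma)}4d$, then annealed LD satisfies*
$$
\mathbb P\Big(\|x_t\|_S^2\ge\Big(\frac{\nu_0^2}2+\frac{\nu_{\max}^2}{2(1-c_\nu)}\Big)d\ \text{ for all }t\le T\Big)\ge1-Te^{-d/160}.
$$

Theorems 5 and 6 of [3] assume constant weights and $k=o(d)$, and conclude with $1-Te^{-\Omega(d)}$. Both follow from Theorem 4.

The only new ingredient is a pointwise density bound. Lemma 16 of [3] obtains one by combining smoothness with a tail bound on a half-space. Using the moment generating function directly is shorter.

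**Lemma 3.** *If $p$ is sub-Gaussian with mean $\mu$ and parameter $\nu^2$, and $\nabla\log p$ is $L$-Lipschitz, then $p(x)\le(L\nu^2)^{d/2}\varphi_{\nu^2}(x-\mu)$ for all $x$. In particular, $L\nu^2\ge1$.*

*Proof.* Smoothness gives $p(x+h)\ge p(x)e^{\langle\nabla\log p(x),h\rangle-L\|h\|^2/2}$. Hence, for every $a$,
$$
e^{\nu^2\|a\|^2/2}\ge p(x)e^{\langle a,x-\mu\rangle}\int e^{\langle a+\nabla\log p(x),h\rangle-L\|h\|^2/2}\,dh\ge p(x)e^{\langle a,x-\mu\rangle}\Big(\frac{2\pi}L\Big)^{d/2}.
$$
Taking $a=(x-\mu)/\nu^2$ gives the density bound, and integrating it gives $L\nu^2\ge1$. ∎

### B.1 Proof of Theorem 4

Both $\alpha-\beta_i$ and $\alpha/\beta_i$ increase as $\sigma$ decreases, so condition 3 of Assumption 1 holds at every $\sigma_t$. Fix $t$ and $i$, and write
$$
p=P^{(i)}_{\sigma_t},\qquad\alpha=\alpha(\sigma_t),\qquad\beta=\beta_i(\sigma_t),\qquad\rho=\alpha/\beta .
$$
Moment generating functions multiply under convolution, so $p$ is sub-Gaussian with parameter $\nu^2=\nu_i^2+\sigma_t^2=(1-c_\nu)\beta$. Lemma 3 gives $c_L\ge1$. Thus $K\ge4$ and $\rho\ge\alpha(c_\sigma)/\beta_i(c_\sigma)>4K\ge16$.

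Let $R=\|x-\mu_i\|$. Condition 2 and Lemma 3 give
$$
\|\nabla p(x)\|\le\frac{c_LR}{\nu^2}\,p(x)\le\frac{c_LR}{\nu^2}e^{-c_\nu R^2/(2\nu^2)}\Big(\frac{c_L}{1-c_\nu}\Big)^{d/2}\varphi_\beta(x-\mu_i)\le\sqrt{\frac K\beta}\,K^{d/2}\varphi_\beta(x-\mu_i).
$$
The last step uses $ze^{-z^2/2}\le1$ at $z=\sqrt{c_\nu}R/\nu$, together with $K\ge\max\big\{\frac{c_L}{1-c_\nu},\frac{c_L^2}{c_\nu(1-c_\nu)}\big\}$.

Now suppose $\|x\|_S^2\ge\frac{\alpha+\beta_{\max}(\sigma_t)}2d$. Lemma 2, condition 3 and $K\le\rho/4$ yield
$$
\sqrt\alpha\,\frac{\|\nabla p(x)\|}{\varphi_\alpha(x)}\le\sqrt{K\rho}\;e^{-(g(\rho)-\log K)d/4}\le\rho\,e^{-(g(\rho)-\log(\rho/4))d/4}\le16e^{-0.9d}.
$$
For the last step, the preceding expression decreases on $\rho\ge16$, where $g'(\rho)-1/\rho>1/3$, and $g(16)-\log4>3.6$. Summing over the components and using $P_{\sigma_t}\ge w_0\varphi_\alpha$ and $\|x\|_S\ge\sqrt\alpha$, we get
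$$
-\langle\Pi x,\nabla\log P_{\sigma_t}(x)\rangle\le\frac{\|x\|_S^2}\alpha+\frac{16e^{-0.9d}}{w_0}\,\frac{\|x\|_S}{\sqrt\alpha}\le\frac{1.005}\alpha\|x\|_S^2. \tag{7}
$$

Finally, take
$$
b_t=\frac{3\alpha(\sigma_t)+\beta_{\max}(\sigma_t)}4d,\qquad\Delta=\frac{\alpha(c_\sigma)-\beta_{\max}(c_\sigma)}4d\ge\frac{\alpha(c_\sigma)d}6,\qquad\lambda=\frac{0.075}{2\alpha(c_\sigma)}.
$$
The levels $b_t$ are nonincreasing, $\|y_0\|^2\ge b_0$, and
$$
b_t-\Delta\ge\frac{\alpha(\sigma_t)+\beta_{\max}(\sigma_t)}2d\ge\frac{\alpha(0)+\beta_{\max}(0)}2d .
$$
Since $b_t\le\frac56\alpha(\sigma_t)d$ and $n\ge0.9d$, we have $n/b_t-2\lambda\ge1.005/\alpha(\sigma_t)$. Thus (7) implies (5), and Lemma 1 applies with $\lambda\Delta\ge d/160$. ∎
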